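# The Newsvendor under Demand Ambiguity: What Research Is Worth Alongside Data, What to Ask, and When

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager often has both demand observations and market research that bounds the expectations of a few statistics, such as moments or tail probabilities. We determine what this research is worth. Demand is i.i.d., fully observed, and bounded, but otherwise arbitrary. Performance is minimax expected regret under the least favorable research report. First, for every finite list of bounded statistics fixed in advance, and for every precision, sample size $n$, and newsvendor quantile, we characterize the regret up to universal constants and construct a policy that attains it. Second, we show that the gains from research and data multiply. At a fixed quantile, the regret with exact research and $n$ observations is at most a constant times $n^{-1/2}$ times the regret with that research alone. Third, we identify the best research. At a fixed quantile, the best $k$ exact questions fixed in advance give regret of order $k^{-3/2}n^{-1/2}$, whereas the first $k$ moments or $k$ evenly spaced tail probabilities give order $k^{-1}n^{-1/2}$. Fourth, we show that timing changes the rate. If a fixed number of exact questions is asked in each of $r$ rounds after the data arrive, then for fixed $r$ and quantile the regret has order $n^{-1+2^{-(r+1)}}$. Thus no finite list fixed in advance improves the rate $n^{-1/2}$, but one exact question chosen after seeing the data yields $n^{-3/4}$.

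*Keywords:* data-driven newsvendor; moment and tail information; minimax regret; value of information; research design.

## 1. Introduction

A firm that launches a product learns about demand in two ways. It observes realizations, and it commissions research that estimates features of the demand distribution. Each source is well understood on its own. Robust inventory theory treats research without data, and data-driven inventory theory treats data without research.

Saghafian and Tomlin (2016) argued that managers need to use both, and developed a maximum-entropy updating rule, SOBME, for that purpose. They also raised three questions about the research itself: does it have value, under what circumstances, and which kind has the most? Their answers came from numerical experiments. Their analytical guarantee, of order $\sqrt{\log T/T}$ per period over $T$ periods, is the same whether the moment and tail bounds are tight or absent.

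We answer these questions analytically for bounded demand, with no prior, parametric family, or density assumption. We model research as a list of questions, each of which returns an interval for the expectation of one function of demand. We score a list by the regret that the best policy can guarantee whatever the answers turn out to be. This criterion suits a manager who must choose the research before seeing its findings.

Our theoretical contribution starts with a formula for this regret (Theorem 1). It holds up to universal constants for all finite lists, precisions, sample sizes, and quantiles. From it we derive a multiplication law (Theorem 2), which bounds the problem with data by a classical minimax regret problem without data. We then optimize over the questions. At a fixed quantile, Theorem 3 gives the optimal order jointly in the sample size, the number of questions, and their precision. Its dependence on the quantile is correct up to a logarithmic factor. Theorem 4 gives the optimal rate in $n$ when exact questions are asked in a fixed number of rounds after the data arrive.

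The results have four managerial implications, all in the worst-case sense and up to constant factors.

1. The proportional benefit of exact research does not fade as data accumulate.
2. Bounds that are wider than the sampling error change the regret by at most a constant factor.
3. Tail questions are optimal when the service level is high and few questions can be asked. With many exact questions, neither tails nor moments are optimal. At a fixed quantile, they turn $n$ observations into the equivalent of about $nk^2$, whereas the best questions yield about $nk^3$.
4. For large $n$, one exact question chosen after seeing the data beats any given finite list chosen beforehand.

We review related work in §2 and set up the model in §3. The policy and the regret formula are in §4, and the multiplication law is in §5. We study what to ask in §6 and when to ask it in §7, and close in §8. The appendix contains all proofs.

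## 2. Literature Review

One stream of work uses distributional information alone. Scarf (1958) studies worst-case profit given two moments, and Perakis and Roels (2008) derive minimax regret orders under several kinds of partial information. Cristi et al. (2026) show that distributions with matching moments can call for very different decisions. A second stream uses data alone; see Levi et al. (2015) and the survey of Chen and Ma (2024). Besbes and Mouchtaki (2023) find the exact minimax relative regret at every sample size, and Kumar and Mouchtaki (2026) give the additive counterpart as a benchmark for censored data.

Several papers combine the two sources. Besides Saghafian and Tomlin (2016), they include work that uses known expectations as control variates. Hesterberg and Nelson (1998) do so for quantiles. Portier and Segers (2019) show that, with a growing number of control variates, the error in estimating an integral is asymptotically the product of $n^{-1/2}$ and an approximation error. That product is the statistical ancestor of our multiplication law. Lam and Wang (2026) characterize when side information improves the leading constant of the excess cost in smooth data-driven optimization. These results concern given information and a given distribution, and are mainly asymptotic. Our first three theorems hold at every sample size, allow inexact information, and include lower bounds over all policies.

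Theorem 1 belongs to the tradition of characterizing minimax risk by a hardest pair of distributions. Donoho and Liu (1991) and Polyanskiy and Wu (2019) do this for linear functionals. Juditsky and Nemirovski (2018) treat quantiles, with loss measured by the error in the quantile. Newsvendor regret is different, because the cost of a given error depends on the unknown distribution. We use the tests between convex sets of Birgé (1984) and Le Cam (1986), and combine them as in Goldenshluger et al. (2015). We convert the verdicts into an order by the rearrangement device of Chernozhukov et al. (2010). The new step is a separation inequality that makes the errors summable over all scales, so that no logarithm is lost.

On the choice of information, Marschak et al. (2015) study a Bayesian newsvendor who selects a forecaster's effort. Closest to §6 is Megow et al. (2026), who show that designed linear measurements outperform moments in a distributionally robust search problem. Our construction, like theirs, adapts dyadic sketches (Cormode and Muthukrishnan 2005). It uses the polynomial codes of Kautz and Singleton (1964) and DeVore (2007). The exponent $3/2$ also occurs in Gluskin's (1974) work on widths of function classes.

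The policy in §7 is interpolation search, and its analysis follows Perl et al. (1978). Yao and Yao (1976) proved a lower bound for searching by probes of individual entries. Our lower bound must cover arbitrary expectations answered exactly, and adapts the pointer-chasing idea from communication complexity (Nisan and Wigderson 1993).

## 3. The Model

We scale demand to lie in $[0,1]$ and costs so that the unit shortage and holding costs are $\tau$ and $1-\tau$. Here $\tau\in(0,1)$ is the newsvendor quantile, and we put $\beta:=\min\{\tau,1-\tau\}$. For a distribution $P$, write $F_P$ for its c.d.f., $F_P(b-):=P([0,b))$, and $P\varphi:=\int\varphi\,dP$. The order $q_P:=\min\{u:F_P(u)\ge\tau\}$ is optimal, and the regret of ordering $q\in[0,1]$ is

$$\Delta_P(q)=\int_{q_P}^{q}\bigl(F_P(u)-\tau\bigr)\,du. \tag{1}$$

The decision maker (DM) does not know $P$ and has two sources of information.

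- *Data.* The DM sees $n\ge0$ independent draws $D_1,\dots,D_n$ from $P$.
- *Exogenous Research.* A *design* $S$ consists of bounded Borel functions $\varphi_1,\dots,\varphi_k$ (the questions) and tolerances $w_1,\dots,w_k\ge0$. Research returns a *report* $m\in\mathbb R^k$ such that $P$ belongs to
$$\mathcal P(m):=\{Q:\ |Q\varphi_j-m_j|\le w_j\ \text{for all } j\}.$$
The design is *exact* if all $w_j=0$. Moment bounds correspond to $\varphi_j(x)=x^j$, and tail bounds to $\varphi_j(x)=\mathbb 1\{x\ge u_j\}$.

Until §7, the design is deterministic and is fixed before the data are seen. A policy $\hat q$ maps the report and the data to an order, possibly at random.

**DEFINITION 1 (COST OF AMBIGUITY).** The cost of ambiguity of design $S$ with $n$ observations is
$$R_n(S):=\sup_{m:\,\mathcal P(m)\neq\emptyset}\ \inf_{\hat q}\ \sup_{P\in\mathcal P(m)}\mathbb E_P\,\Delta_P(\hat q).$$

For $n=0$, this is the minimax regret of Perakis and Roels (2008) under the least favorable report.

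The letters $c$ and $C$ denote positive universal constants unless we say otherwise, and $x\asymp y$ means $cy\le x\le Cy$. With $1/0:=\infty$, define
$$\alpha_n:=\min\{\beta,\sqrt{\beta/n}\},\qquad \zeta_n:=\min\{1,1/\sqrt n\}.$$
Then $\beta\zeta_n\le\alpha_n\le\sqrt\beta\,\zeta_n$. The quantity $\alpha_n$ is the order of the cost of ambiguity without research (see Lemma 4).

## 4. A Policy That Combines Data with Any Moment and Tail Bounds

### 4.1. Outline of the Approach

Regret is unavoidable when two distributions fit the same report, are hard to distinguish from $n$ draws, and push the order in opposite directions over a long interval. We show that this is the only obstacle.

Let $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance. Call $P$ and $Q$ *confusable* if $|Q\varphi_j-P\varphi_j|\le2w_j$ for all $j$, that is, if some report fits both.

**DEFINITION 2 (CONFLICT).** An *$n$-conflict* consists of confusable $P,Q$ with $nH^2(P,Q)\le1$, a window $0\le a<b\le1$, and a margin $\gamma\ge0$, such that
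$$F_P(b-)\le\tau-\gamma\qquad\text{and}\qquad F_Q(a)\ge\tau+\gamma.$$
Let $\Gamma_n(S)$ be the supremum of $(b-a)\gamma$ over all $n$-conflicts.

At each level $u$, the policy asks whether the optimal order is above or below $u$. The distributions for which $u$ is much too low do not form a convex set, since the loss may come from a steep slope over a short distance or a mild slope over a long one. We therefore divide them into convex scenarios, indexed by distance and slope, and let the scenarios compete.

### 4.2. Formal Development

Fix a report $m$ and a number $G>2\Gamma_n(S)$. Let $S_\varepsilon$ denote the design with tolerances $w_j+\varepsilon$. By Lemma 2, we can choose $\varepsilon>0$ with $\Gamma_n(S_\varepsilon)\le G$.

1. *Round.* Partition $[0,1]$ into finitely many Borel cells of diameter at most $G$, on each of which every $\varphi_j$ varies by at most $\varepsilon$. Replace each observation by a fixed representative of its cell. Let $\mathcal P^*$ be the set of distributions on the representatives that fit $m$ with tolerances $w_j+\varepsilon$.

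2. *Form scenarios.* For $u\in(0,1)$ and $\ell,\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\ell\gamma\ge8G$, define
$$A_u(\ell,\gamma):=\{P\in\mathcal P^*:\ F_P(u)\le\tau-\gamma,\ F_P((u+\ell)-)\le\tau\},$$
$$B_u(\ell,\gamma):=\{Q\in\mathcal P^*:\ F_Q(u)\ge\tau+\gamma,\ F_Q(u-\ell)\ge\tau\}.$$
Discard the empty sets.

3. *Test.* For each $u$, test every $A$-scenario against every $B$-scenario using Lemma 3. The verdict at $u$ is "up" if some $A$-scenario wins all of its tests. Otherwise it is "down."

4. *Order* the Lebesgue measure of the set of $u$ whose verdict is "up."

As $u$ varies, the scenarios change only finitely many times. Hence only finitely many tests are needed, and the order is well defined.

**THEOREM 1 (COST OF AMBIGUITY OF ANY DESIGN).** *For every design $S$, every $n\ge0$, and every $\tau\in(0,1)$,*
$$\tfrac1{16}\,\Gamma_n(S)\le R_n(S)\le C\,\Gamma_n(S).$$
*The policy above has expected regret at most $CG$ under every $P\in\mathcal P(m)$.*

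The constants do not depend on the number or the form of the questions. This is what allows us to optimize over designs in §6.

## 5. Newsvendor's Cost of Ambiguity: A Multiplication Law

Let $sS$ denote the design $S$ with all tolerances multiplied by $s$.

**THEOREM 2 (MULTIPLICATION LAW).** *Let $S$ have $k$ questions, and put $s:=\max\{1,\sqrt{n\beta}\}$ and $s':=\max\{1,\sqrt n\}$. Then*
$$\frac{c}{k+1}\cdot\frac{R_0(s'S)}{s'}\ \le\ R_n(S)\ \le\ C\,\frac{R_0(sS)}{s}.$$
*In particular, if $S$ is exact and $\emptyset$ denotes no research, then*
$$\frac{R_n(S)}{R_n(\emptyset)}\le C\,\frac{R_0(S)}{R_0(\emptyset)}\qquad\text{for all } n. \tag{2}$$

A DM who uses only the better of the two sources obtains the larger of their two gains. Inequality (2) says that combining them yields, up to a constant, at least the product. Inexact research behaves differently. Its tolerances are inflated by the same factor by which the data reduce the regret.

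## 6. What to Ask

We first evaluate the two standard kinds of research.

**PROPOSITION 1 (TAILS AND MOMENTS).** *Let $k\ge1$, and let all tolerances equal $w$.*

(i) *For the tail probabilities at $j/(k+1)$, $j=1,\dots,k$,*
$$R_n(S)\asymp \alpha_n/k+\min\{w,\alpha_n\}.$$
*The lower bound holds for every placement of the $k$ thresholds.*

(ii) *For the first $k$ moments, with $k_w:=\min\{k,\log(2+\zeta_n/w)\}$,*
$$c\,\alpha_n/k_w\le R_n(S)\le C\,\zeta_n/k_w.$$

At a fixed quantile, both kinds give order $1/(k\sqrt n)$ when exact. To keep that order, tails need a tolerance of order $1/(k\sqrt n)$, whereas moments need one that is exponentially small in $k$.

Now let $R_n^*(k,w)$ be the infimum of $R_n(S)$ over all designs with $k$ questions $\varphi_j:[0,1]\to[0,1]$ and common tolerance $w$. The range restriction only fixes the unit in which $w$ is measured. Define
$$\Psi:=\min\Bigl\{\frac{\alpha_n}{k},\ \frac{\zeta_n}{k^{3/2}}\Bigr\}+\min\{w,\alpha_n\}.$$

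**THEOREM 3 (BEST RESEARCH FIXED IN ADVANCE).** *For all $n\ge0$, $k\ge1$, $w\ge0$, and $\tau\in(0,1)$,*
$$\frac{c\,\Psi}{\log^{3/2}(1/\beta)}\le R_n^*(k,w)\le C\,\Psi.$$
*The upper bound is attained by questions that ask only for probabilities of finite unions of intervals. If $k\le\beta^{-1/2}$, the logarithm can be removed, and evenly spaced tail questions are optimal up to a universal constant.*

In particular, for $n\ge1$ and with constants that depend only on $\tau$,
$$R_n^*(k,w)\asymp\frac1{k^{3/2}\sqrt n}+\min\Bigl\{w,\frac1{\sqrt n}\Bigr\}. \tag{3}$$

Tail questions fall short because a conflict can hide between two thresholds. In the better design, each question pools many short intervals, and any two intervals of the same length share few questions. A conflict must then hide in a much shorter window, or be masked by changes in probability elsewhere that the data can detect.

These results carry over to the repeated newsvendor. Suppose that the report arrives before period 1 and that the DM has $t-1$ observations in period $t$. Let $c_T(S)$ be defined like $R_n(S)$, with regret averaged over periods $1,\dots,T$.

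**COROLLARY 1 (REPEATED NEWSVENDOR).** *Every exact design satisfies $c_T(S)\le CR_0(S)/\sqrt{\beta T}$. At a fixed quantile, the infimum of $c_T(S)$ over the designs of Theorem 3 has the order (3) with $n=T$.*

## 7. When to Ask

Research often continues after launch, so the questions can depend on observed demand. Suppose that the DM first sees $D_1,\dots,D_n$. In each of $r$ rounds, the DM then chooses $k$ bounded Borel functions, using everything seen so far, and learns their exact expectations. Finally, the DM orders. Let $R_n^{(r)}(k)$ be the minimax expected regret of such procedures, which may be randomized, over all distributions on $[0,1]$.

**THEOREM 4 (RESEARCH AFTER THE DATA).** *Let $r,k\ge1$. For all $n\ge1$,*
$$R_n^{(r)}(k)\le C\,n^{-1+2^{-(r+1)}}.$$
*This bound is attained with one tail question per round, with any atom at the threshold split. Conversely, there are $c'>0$ and $n_0$, depending only on $r$, $k$, and $\tau$, such that*
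$$R_n^{(r)}(k)\ge c'\,n^{-1+2^{-(r+1)}}\qquad\text{for all } n\ge n_0.$$

The exponents are $3/4,\ 7/8,\ 15/16,\dots$. They depend on the number of rounds and not on the number of questions per round. With one round, the policy is simple. The DM computes the sample $\tau$-quantile, asks what service level it actually provides, and moves to another order statistic to correct the discrepancy.

## 8. Conclusion

We characterized, up to universal constants, the minimax cost of ambiguity when demand data are combined with any finite set of interval estimates of expectations. Exact research fixed in advance multiplies the value of data but cannot change the rate $n^{-1/2}$. At a fixed quantile, $k$ questions reduce regret by a factor of order $k^{3/2}$ at best, and this factor is attainable. Research chosen after the data changes the rate itself.

The analysis has limits. It assumes bounded, uncensored demand and correct reports, and it evaluates a design by its least favorable report. A particular report or a smooth demand distribution may permit lower regret. We have not optimized the constants or the running time of the policy in §4, and we do not claim that SOBME attains our bounds. The logarithmic gap in the quantile in Theorem 3 remains open, as does the sharp dependence on $k$ in Theorem 4.

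## Appendix. Proofs

For a signed measure $\nu$, let $\nu_+$ and $\nu_-$ be its positive and negative parts, $|\nu|=\nu_++\nu_-$, and $\|\nu\|=|\nu|([0,1])$. Let $\delta_x$ be the point mass at $x$.

We use the following standard facts. On pairs of finite measures, $H^2$ is homogeneous of degree one and subadditive. Also,
$$H^2(P,Q)\le\int\frac{(dQ-dP)^2}{dP+dQ},\qquad \bigl|\sqrt{Q(E)}-\sqrt{P(E)}\bigr|\le H(P,Q). \tag{4}$$
For $\nu=Q-P$, the Cauchy–Schwarz inequality gives
$$\nu_+(E)\le2H(P,Q)\sqrt{Q(E)},\qquad \nu_-(E)\le2H(P,Q)\sqrt{P(E)},\qquad\|\nu\|\le2H(P,Q). \tag{5}$$

### A.1. Proof of Theorem 1

**LEMMA 1 (RECENTERING).** *Let $P,Q$ be confusable, let $0\le a<b\le1$, and suppose $F_P(b-)\le\tau\le F_Q(a)$. Put $h:=F_Q(a)-F_P(b-)$ and $M:=\max\{2,nH^2(P,Q)\}$. Then*
$$(b-a)\min\{h/M,\beta\}\le2\Gamma_n(S).$$

**PROOF.** Let $y$ be the midpoint of $F_P(b-)$ and $F_Q(a)$, and let $t:=\min\{1/M,\ \beta/(\beta+h/2)\}$. Since $y\le\tau+h/2$ and $1-y\le1-\tau+h/2$, the measure
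$$\mu:=(\tau-ty)\,\delta_0+\bigl(1-\tau-t(1-y)\bigr)\,\delta_1$$
is nonnegative. The distributions $P':=tP+\mu$ and $Q':=tQ+\mu$ are confusable, and $nH^2(P',Q')\le tM\le1$. Moreover, $F_{P'}(b-)=\tau-th/2$ and $F_{Q'}(a)=\tau+th/2$. Hence $(b-a)th\le2\Gamma_n(S)$. Finally, $th\ge\min\{h/M,\beta\}$, because $\beta h/(\beta+h/2)\ge\min\{h/2,\beta\}$ and $M\ge2$. ∎

**LEMMA 2 (SMALL SLACK).** $\limsup_{\varepsilon\downarrow0}\Gamma_n(S_\varepsilon)\le2\Gamma_n(S)$.

**PROOF.** The vectors $(\nu\varphi_j)_j$, for signed measures $\nu$ of total mass zero, form a subspace $V\subseteq\mathbb R^k$. Since $V$ has finite dimension, the map $\nu\mapsto(\nu\varphi_j)_j$ has a bounded linear right inverse on $V$. The compact sets $\{v\in V:|v_j|\le2w_j+2\varepsilon\ \forall j\}$ decrease to the corresponding set for $\varepsilon=0$, so their Hausdorff distance to it tends to zero.

Hence there is $\theta(\varepsilon)\to0$ with the following property. Whenever $P,Q$ are confusable for $S_\varepsilon$, some $\sigma$ of total mass zero has $\theta:=\|\sigma\|/2\le\theta(\varepsilon)$ and $|(Q-P+\sigma)\varphi_j|\le2w_j$ for all $j$.

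Given an $n$-conflict for $S_\varepsilon$, put $P_0:=\tau\delta_0+(1-\tau)\delta_1$ and
$$P':=\tfrac12\bigl(P+\sigma_-+(1-\theta)P_0\bigr),\qquad Q':=\tfrac12\bigl(Q+\sigma_++(1-\theta)P_0\bigr).$$
For small $\varepsilon$, these are distributions that are confusable for $S$, and $nH^2(P',Q')\le\frac12+n\theta\le1$. If $\gamma\ge\theta$, they form an $n$-conflict on the same window with margin $(\gamma-\theta)/2$. Thus $\Gamma_n(S_\varepsilon)\le2\Gamma_n(S)+\theta(\varepsilon)$. ∎

The next lemma is classical (Birgé 1984, Le Cam 1986). We include its short proof.

**LEMMA 3 (CONVEX TESTS).** *Let $A,B$ be compact convex sets of distributions on a finite set, and let $d:=\min_{A\times B}H^2>0$. Some test based on $n$ draws has error probability at most $e^{-nd/2}$ under every member of $A\cup B$.*

**PROOF.** By Sion's minimax theorem,
$$\inf_\psi\max_{A\times B}\,(Pe^{\psi}+Qe^{-\psi})=\max_{A\times B}\,2\sum_x\sqrt{P\{x\}Q\{x\}}=2-d<2e^{-d/2}.$$
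So some $\psi$ satisfies $\max_APe^\psi\cdot\max_BQe^{-\psi}\le e^{-d}$. Add a constant to $\psi$ to make the two factors equal. Let $A$ win when $\sum_i\psi(D_i)<0$, and apply Markov's inequality. ∎

**PROOF OF THEOREM 1.** *Lower bound.* Take an $n$-conflict and a report that fits both $P$ and $Q$. By (1), $\Delta_P(q)\ge\gamma(b-q)^+$ and $\Delta_Q(q)\ge\gamma(q-a)^+$. So the two regrets sum to at least $\gamma(b-a)$ for every $q$. Le Cam's inequality gives
$$\int\min\{dP^n,dQ^n\}\ge\tfrac12\bigl(1-H^2(P,Q)/2\bigr)^{2n}\ge\tfrac18.$$
Hence one of the two expected regrets is at least $\gamma(b-a)/16$.

*Upper bound.* Rounding maps $\mathcal P(m)$ into $\mathcal P^*$. It changes every expected cost by at most $G$, and so every regret by at most $2G$. It therefore suffices to bound the regret for members of $\mathcal P^*$. Any two of them are confusable for $S_\varepsilon$, and $\Gamma_n(S_\varepsilon)\le G$.

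*Step 1: Separation.* Let $P\in A_u(\ell,\gamma)$ and $Q\in B_u(\ell',\gamma')$. Put
$$z:=\max\{\ell\gamma',\ell'\gamma\}\ge\sqrt{\ell\gamma\,\ell'\gamma'}\ge8G.$$
We claim that
$$nH^2(P,Q)\ge z/(2G). \tag{6}$$
Since $\gamma\le\tau$ and $\gamma'\le1-\tau$, we have $\beta\ge\min\{\gamma,\gamma'\}$.

If $z=\ell\gamma'$, apply Lemma 1 for $S_\varepsilon$ to the window $(u,u+\ell)$, where $h\ge\gamma'$. Here $\ell\beta\ge\min\{\ell\gamma,\ell\gamma'\}>2G$, so the lemma forces $\ell\gamma'/M\le2G$. Thus $M\ge z/(2G)\ge4$, so $M=nH^2(P,Q)$ and (6) holds. If $z=\ell'\gamma$, use the window $(u-\ell',u)$ in the same way. There $h\ge\gamma$ and $\ell'\beta\ge\min\{\ell'\gamma,\ell'\gamma'\}>2G$.

By Lemma 3, the test between these two scenarios errs with probability at most $e^{-z/(4G)}$. When $n=0$, inequality (6) shows that scenarios of both types cannot coexist at $u$, so no test is needed.

*Step 2: Error at one level.* Let $P\in\mathcal P^*$ be the true rounded distribution. Call the verdict wrong if it is "down" at some $u<q_P$ or "up" at some $u>q_P$. We claim that
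$$\Pr(\text{wrong at }u)\le C\exp\Bigl(-\sqrt{\Delta_P(u)/(8G)}\Bigr). \tag{7}$$
This is trivial if $\Delta_P(u)<32G$. Otherwise, let $\ell$ and $\gamma$ be the largest powers of two not exceeding $|u-q_P|$ and $|F_P(u)-\tau|$, respectively. By (1), $\ell\gamma\ge\Delta_P(u)/4\ge8G$. Then $P\in A_u(\ell,\gamma)$ if $u<q_P$, and $P\in B_u(\ell,\gamma)$ if $u>q_P$. In both cases, a wrong verdict requires this scenario to lose at least one test.

Put $x:=\ell\gamma/G\ge8$. An opposing scenario $(\ell',\gamma')$ is determined by $x':=\ell'\gamma'/G$ and the integer $i$ defined by $2^i=\ell\gamma'/(\ell'\gamma)$. In these terms, $z/G=\sqrt{xx'}\,2^{|i|/2}$. The possible values of $x'$ lie on a geometric sequence with ratio 2 and are at least 8. Therefore
$$\Pr(\text{wrong at }u)\le\sum_{j\ge0}\sum_{i\in\mathbb Z}\exp\Bigl(-\sqrt{x/2}\;2^{(j+|i|)/2}\Bigr)\le C e^{-\sqrt{x/2}}.$$
The last step uses $yy'\ge y+y'-1$ for $y,y'\ge1$. Since $x\ge\Delta_P(u)/(4G)$, this proves (7).

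*Step 3: From verdicts to regret.* If $\hat q>q_P$, the wrong levels above $q_P$ have measure at least $\hat q-q_P$. If $\hat q<q_P$, those below $q_P$ have measure at least $q_P-\hat q$. The function $|F_P-\tau|$ does not decrease as one moves away from $q_P$ on either side. Hence
$$\Delta_P(\hat q)\le\int_0^1|F_P(u)-\tau|\,\mathbb 1\{\text{wrong at }u\}\,du.$$
Take expectations, apply (7), and substitute $t=\Delta_P(u)$ on each side of $q_P$:
$$\mathbb E\,\Delta_P(\hat q)\le2C\int_0^\infty e^{-\sqrt{t/(8G)}}\,dt=32CG.$$
Letting $G\downarrow2\Gamma_n(S)$ completes the proof. ∎

### A.2. Two Tools for Evaluating a Design

Given a window $(a,b)$, call $[b,1]$ the *light side* and $[0,a]$ the *heavy side* if $\tau\ge1/2$. Reverse the names if $\tau<1/2$.

**LEMMA 4 (BOUNDS ON CONFLICTS).**

(a) *Consider an $n$-conflict. Let $\chi:[0,1]\to[0,1]$ be a Borel function equal to 1 on $[0,a]$ and 0 on $[b,1]$. For every $g=\lambda_0+\sum_{j\ge1}\lambda_j\varphi_j$,*
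$$\gamma\le\min\Bigl\{\alpha_n,\ \sum_{j\ge1}w_j|\lambda_j|+\zeta_n\|\chi-g\|_\infty\Bigr\}.$$

(b) *Let $\nu$ have total mass zero, with $|\nu|((a,b))=0$ and $|\nu\varphi_j|\le2w_j$ for all $j$. Suppose that $|\nu|$ has mass at most $\alpha_n$ on the light side and at most $\zeta_n$ on the heavy side. Then*
$$\Gamma_n(S)\ge(b-a)\,|\nu([0,a])|/4.$$

*In particular, $R_n(\emptyset)\asymp\alpha_n$.*

**PROOF.** (a) Clearly $\gamma\le\beta$. By (4), $H(P,Q)\ge\sqrt{\tau+\gamma}-\sqrt{\tau-\gamma}\ge\gamma/\sqrt\tau$. The same bound holds with $1-\tau$ in place of $\tau$, so $\gamma\le\alpha_n$. Next,
$$2\gamma\le Q\chi-P\chi\le2\sum_{j\ge1}w_j|\lambda_j|+\|Q-P\|\,\|\chi-g\|_\infty,$$
and $\|Q-P\|\le2\zeta_n$ by (5).

(b) We may assume $\nu([0,a])>0$. Let $\mu$ be proportional to $|\nu|$ on each side, with mass $\tau$ on $[0,a]$ and $1-\tau$ on $[b,1]$. Then $P:=\mu-\nu/4$ and $Q:=\mu+\nu/4$ are confusable distributions with margin $\nu([0,a])/4$. By (4),
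$$nH^2(P,Q)\le\frac n8\Bigl(\frac{\alpha_n^2}\beta+\frac{\zeta_n^2}{1-\beta}\Bigr)\le1.$$

For the last claim, use (a), then (b) with $\nu=\alpha_n(\delta_0-\delta_1)$, and Theorem 1. ∎

### A.3. Proof of Theorem 2

*Upper bound.* If $n\beta\le1$, the DM can ignore the data. So let $n\beta>1$, take an $n$-conflict, and put $\nu:=Q-P$. Then $H(P,Q)\le n^{-1/2}\le\sqrt\beta$.

We have $P([0,b))\le\tau$ and $Q((a,1])\le1-\tau$. By (4), it follows that $Q([0,a])\le4\tau$ and $P([b,1])\le4(1-\tau)$. Hence (5) gives
$$x:=\nu_+([0,a])+\nu_-([0,b))\le6\sqrt{\tau/n},\qquad y:=\nu_+((a,1])+\nu_-([b,1])\le6\sqrt{(1-\tau)/n}.$$
With $t:=s/3$, the measure $\mu:=(\tau-tx/2)\delta_0+(1-\tau-ty/2)\delta_1$ is therefore nonnegative. Since $x+y=\|\nu\|$, both $P':=t\nu_-+\mu$ and $Q':=t\nu_++\mu$ are distributions. They are confusable for $sS$, because $Q'-P'=t\nu$.

The numbers $F_{P'}(b-)$ and $F_{Q'}(a)$ have average $\tau$. Their difference is
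$$t\bigl(\nu([0,a])-\nu_-((a,b))\bigr)\ge t\bigl(F_Q(a)-F_P(b-)\bigr)\ge2t\gamma.$$
Thus $\Gamma_0(sS)\ge s\,\Gamma_n(S)/3$, and Theorem 1 gives the bound. Inequality (2) follows from $R_n(\emptyset)\asymp\alpha_n=\beta/s$.

*Lower bound.* Take a 0-conflict for $s'S$ with $\gamma>0$. By Richter's (1957) theorem, the integrals of $d$ integrable functions against a finite measure are matched by a measure with at most $d$ atoms. So we may assume that $P$ and $Q$, restricted to $(a,b)$, each consist of at most $k+1$ atoms. Some subwindow $(a',b')$ of length at least $(b-a)/(2k+3)$ then carries no mass.

Move $P$ and $Q$ toward each other along the segment joining them until their c.d.f.s equal $\tau-\gamma$ and $\tau+\gamma$ on $[a',b')$. Put $\mu:=(P+Q)/2$ and $\nu:=Q-P$. The distributions $\mu\mp\nu/(4s')$ are confusable for $S$ and have margin $\gamma/(2s')$. By (4), their squared Hellinger distance is at most $1/(2s'^2)$. Hence
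$$\Gamma_n(S)\ge\frac{\Gamma_0(s'S)}{2s'(2k+3)},$$
and Theorem 1 applies. ∎

### A.4. Proof of Proposition 1

By Theorem 1, it suffices to evaluate $\Gamma_n(S)$. For any $[0,1]$-valued questions with tolerance $w$, Lemma 4(b) with $\nu=\min\{w,\alpha_n\}(\delta_0-\delta_1)$ gives
$$\Gamma_n(S)\ge\min\{w,\alpha_n\}/4. \tag{8}$$

(i) If $(a,b]$ contains a threshold $v$, Lemma 4(a) with $\chi=g=\mathbb 1_{[0,v)}$ gives $\gamma\le\min\{w,\alpha_n\}$. Otherwise $b-a\le1/(k+1)$, and $\gamma\le\alpha_n$.

For the lower bound, any $k$ thresholds leave some closed interval $[x,y]$ of length $1/(2k+2)$ free of thresholds. Apply Lemma 4(b) to $\alpha_n(\delta_x-\delta_y)$, and combine the result with (8).

(ii) *Upper bound.* Let $\chi$ be linear on $[a,b]$, and let $g$ be its best uniform approximation by polynomials of degree at most $d$, where $1\le d\le k$. Jackson's theorem gives $\|\chi-g\|_\infty\le C/((b-a)d)$.

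Also $\|g\|_\infty\le2$. Bernstein's growth bound states that $|g(z)|\le\|g\|_\infty\max_\pm|y\pm\sqrt{y^2-1}|^d$ for $y=2z-1$. So $|g|\le2\cdot7^d$ on the complex unit circle, and Cauchy's estimate gives $\sum_{j\ge1}|\lambda_j|\le2\cdot14^d$. By Lemma 4(a),
$$(b-a)\gamma\le2w\,14^d+C\zeta_n/d.$$
If $\zeta_n/w\ge196$, choose $d=\min\{k,\lfloor\log_{196}(\zeta_n/w)\rfloor\}$. Then $w14^d\le\zeta_n14^{-d}\le\zeta_n/d$. If $\zeta_n/w<196$, then $k_w\asymp1$ and the bound $\gamma\le\zeta_n$ suffices.

*Lower bound.* Let $d:=\min\{k,\lceil\log_2(2+\zeta_n/w)\rceil\}$ and $x(\theta):=(1-\cos\theta)/4$. Put
$$a:=x(\pi/2),\qquad b:=x\bigl(\pi/2+1/(4d)\bigr),\qquad E:=[0,a]\cup[b,\tfrac12].$$
Then $b-a\ge c/d$. For $g$ of degree at most $d$, Bernstein's inequality bounds the derivative of $g(x(\theta))$ by $d\max_{[0,1/2]}|g|$. So $g$ varies on $[a,b]$ by at most $\frac14\max_{[0,1/2]}|g|$. It follows that
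$$\max_{[0,1/2]}|g|\le\tfrac43\max_E|g|\qquad\text{and}\qquad|g(a)-g(b)|\le\tfrac13\max_E|g|.$$

By the Hahn–Banach and Riesz theorems, some $\sigma$ on $E$ with $\|\sigma\|\le1/3$ satisfies $\sigma g=g(a)-g(b)$ for all such $g$. Put $\nu:=\frac37\alpha_n(\delta_a-\delta_b-\sigma)$. Then $\|\nu\|\le\alpha_n$ and $\nu([0,a])\ge2\alpha_n/7$. The moments of $\nu$ of orders $0,\dots,d$ vanish. Those of orders $d<j\le k$ are at most $\alpha_n2^{-d}\le w$ in absolute value. Lemma 4(b) gives $\Gamma_n(S)\ge c\alpha_n/d$. ∎

### A.5. Proofs of Theorem 3 and Corollary 1

Write $\alpha=\alpha_n$ and $\zeta=\zeta_n$.

*Upper bound.* By Proposition 1(i), it suffices to find a design with
$$\Gamma_n(S)\le C\bigl(\zeta k^{-3/2}+\min\{w,\alpha\}\bigr). \tag{9}$$
Tail questions do this for $k<5$. For $k\ge5$, choose $L\ge0$ with $5\cdot4^L\le k<20\cdot4^L$. For $t=0,\dots,L$, divide $[0,1)$ into half-open *level-$t$ cells* of length $2^{-t}4^{-L}$.

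At level 0, ask the tail questions $\mathbb 1\{x\ge i4^{-L}\}$ for $i=1,\dots,4^L$. At each level $t\ge1$, choose a prime $\pi_t\in[2^{L-t/2},2^{L+1-t/2}]$, which exists by Bertrand's postulate. There are at most $8^L\le\pi_t^6$ cells at this level. So we can label the cells $I$ with distinct polynomials $f_I$ of degree at most 5 over the field $\mathbb F_{\pi_t}$. For each $(y,z)\in\mathbb F_{\pi_t}^2$, ask for the probability of
$$E_{t,y,z}:=\bigcup\{I\text{ of level }t:\ f_I(y)=z\}.$$
The total number of questions is at most $4^L+\sum_{t\ge1}4^{L+1}2^{-t}\le k$.

Two distinct labels agree at no more than five points. Hence
$$g_I:=\pi_t^{-1}\sum_y\mathbb 1_{E_{t,y,f_I(y)}}$$
equals 1 on $I$ and lies in $[0,5/\pi_t]$ elsewhere.

Let $v\in(0,1]$ be an endpoint of a level-$t$ cell. Then $[0,v)$ is the disjoint union of an initial segment of level-0 cells and at most one cell from each of the levels $1,\dots,t$. So some combination $g$ of the questions and a constant satisfies
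$$\sum_{j\ge1}|\lambda_j|\le1+t,\qquad\|\mathbb 1_{[0,v)}-g\|_\infty\le\sum_{i=1}^t\frac5{\pi_i}\le18\cdot2^{t/2-L}.$$

Now take an $n$-conflict, put $\ell:=b-a$, and apply Lemma 4(a).

- If $\ell\ge4^{-L}$, then $(a,b]$ contains a level-0 threshold, so $\gamma\le\min\{w,\alpha\}$.
- If $\ell<8^{-L}$, then $\ell\gamma\le8^{-L}\zeta$.
- Otherwise $2^{-t}4^{-L}\le\ell<2^{1-t}4^{-L}$ for some $1\le t\le L$, and $(a,b]$ contains a level-$t$ endpoint. Then
$$\ell\gamma\le2^{1-t}4^{-L}\Bigl((1+t)\min\{w,\alpha\}+18\,\zeta\,2^{t/2-L}\Bigr)\le2\min\{w,\alpha\}+36\,\zeta\,8^{-L}.$$

Since $8^{-L}\le(20/k)^{3/2}$, this proves (9).

*Lower bound.* The reflection $x\mapsto1-x$ lets us assume $\tau\ge1/2$. Fix any $k$ questions and an integer $M\ge2$. Put $N:=Mk$ and $\theta:=1-1/M$. For $v\in\mathbb R^N$, let
$$\nu_v:=\sum_{i=1}^Nv_i\bigl(\delta_{(i-1)/N}-\delta_{i/N}\bigr),$$
so that $\nu_v([0,(i-1)/N])=v_i$. The subspace $V:=\{v:\nu_v\varphi_j=0\ \forall j\}$ has dimension $d\ge N-k=\theta N$.

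Consider the following positive definite quadratic forms on $V$, written as matrices in a fixed basis:
$$T_i(v):=\zeta^{-2}\sum_{j\le i}v_j^2+\alpha^{-2}\sum_{j>i}v_j^2,\qquad i=0,\dots,N.$$
Let $h_i:=\max\{v_i:v\in V,\ T_i(v)\le1\}$ and $y:=(\alpha/\zeta)^2\in(0,1)$. We have $T_{i-1}(v)=T_i(v)+\alpha^{-2}(1-y)v_i^2$. The matrix determinant lemma therefore gives
$$\prod_{i=1}^N\bigl(1+\alpha^{-2}(1-y)h_i^2\bigr)=\frac{\det T_0}{\det T_N}=y^{-d}.$$
Some factor is at least $y^{-\theta}$. Since $1-y^\theta\ge\theta(1-y)$ and $\theta\ge1/2$, the corresponding index $i$ satisfies
$$h_i\ge\frac{\alpha\,y^{-\theta/2}}{\sqrt2}=\frac{\zeta\,(\alpha/\zeta)^{1/M}}{\sqrt2}.$$

Let $v$ attain $h_i$. By Cauchy–Schwarz, $\sum_{j\le i}|v_j|\le\zeta\sqrt N$ and $\sum_{j>i}|v_j|\le\alpha\sqrt N$. Put $t:=\frac13\min\{N^{-1/2},\alpha/h_i\}$. The measure $|t\nu_v|$ has no mass in the window $((i-1)/N,i/N)$. Its mass to the left is at most $2t\zeta\sqrt N\le\zeta$. Its mass to the right is at most $t(h_i+2\alpha\sqrt N)\le\alpha$. Lemma 4(b) yields
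$$\Gamma_n(S)\ge\frac{th_i}{4N}\ge\frac{c}{M^{3/2}}\min\Bigl\{\frac\alpha k,\ \frac{\zeta\,(\alpha/\zeta)^{1/M}}{k^{3/2}}\Bigr\}. \tag{10}$$

Take $M=2+\lceil\log(1/\beta)\rceil$. Since $\alpha/\zeta\ge\beta$, we have $(\alpha/\zeta)^{1/M}\ge1/e$. Then (8), (10), and Theorem 1 prove the stated lower bound.

If $k\le\beta^{-1/2}$, then $k\le\zeta/\alpha$, and (10) with $M=2$ is at least $c\alpha/k$. Together with (8), this matches Proposition 1(i). ∎

**PROOF OF COROLLARY 1.** The order placed in a uniformly random period is a policy that uses at most $T$ observations. Conversely, the DM can use a nearly optimal policy in each period. Hence
$$R_T(S)\le c_T(S)\le\frac1T\sum_{n=0}^{T-1}R_n(S).$$
The design satisfying (9) does not depend on $n$, and $T^{-1}\sum_{n<T}\zeta_n\le3/\sqrt T$. Both claims now follow from Theorems 2 and 3. ∎

### A.6. Proof of Theorem 4

**Upper bound.** Draw independent uniform variables $V_i$, and put $U_i:=F_P(D_i-)+V_iP\{D_i\}$. The $U_i$ are i.i.d. uniform on $(0,1)$ (Rüschendorf 2009). The DM knows their ranks, which are almost surely the lexicographic ranks of the pairs $(D_i,V_i)$. The question $\mathbb 1\{x>D_i\}+(1-V_i)\mathbb 1\{x=D_i\}$ has answer $1-U_i$. So one question reveals any chosen order statistic $U_{(j)}$. Since $F_P(D_{(j)}-)\le U_{(j)}\le F_P(D_{(j)})$, equation (1) gives
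$$\Delta_P(D_{(j)})\le|U_{(j)}-\tau|. \tag{11}$$

Let $N^*:=\#\{i:U_i\le\tau\}$, and treat $U_{(0)}=0$ and $U_{(n+1)}=1$ as revealed. After $t$ answers, let $l<l'$ be the consecutive revealed indices with $U_{(l)}\le\tau<U_{(l')}$. Put
$$M:=l'-l-1,\qquad p:=\frac{\tau-U_{(l)}}{U_{(l')}-U_{(l)}}.$$
Given the answers, the $M$ values in between are ordered independent uniforms on $(U_{(l)},U_{(l')})$. So $N^*-l$ is binomial with mean $Mp$ and variance $v_t:=Mp(1-p)$.

Choose $j_t\in\{1,\dots,n\}$ within distance 1 of $l+Mp$, and strictly between $l$ and $l'$ if $M\ge1$. If $t<r$, ask for $U_{(j_t)}$. If $t=r$, order $D_{(j_r)}$.

If $M=0$, then $v_{t+1}=0$. Otherwise $j_t$ is an endpoint of the next bracket. A binomial variance is at most the expected number of successes, and also at most the expected number of failures. Hence $v_{t+1}$ is at most the conditional expectation of $|N^*-j_t|$ given the first $t+1$ answers. Therefore
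$$\mathbb E v_{t+1}\le\mathbb E|N^*-j_t|\le\sqrt{\mathbb Ev_t}+1.$$
Since $v_0\le n$, induction gives $\mathbb Ev_r\le n^{2^{-r}}+3$.

It remains to convert ranks into distances. Let $\Lambda$ be the least number such that, on each side of $\tau$, the $i$th nearest $U$-value is within $\Lambda i/n$ of $\tau$ whenever it exists. If $\Lambda>x\ge2$, then for some $i$ an interval of length $xi/n$, adjacent to $\tau$ and contained in $[0,1]$, holds fewer than $i$ points. The Chernoff bound gives $\Pr(\Lambda>x)\le2\sum_{i\ge1}e^{-xi/8}$, so $\mathbb E\Lambda^2\le C$. By (11) and Cauchy–Schwarz,
$$\mathbb E\Delta_P(D_{(j_r)})\le\frac1n\,\mathbb E\bigl[\Lambda(|N^*-j_r|+1)\bigr]\le\frac Cn\bigl(\sqrt{\mathbb Ev_r}+2\bigr)\le C\,n^{-1+2^{-(r+1)}}.$$

**Lower bound.** In this part, constants may depend on $r$, $k$, and $\tau$. Put $K:=k+1$.

*Step 1: A pointer problem.* We define a law $\mu_d$ for real labels $Y=(Y_v)$ on the complete $K$-ary tree of depth $d$, together with a *target* leaf. For $d=0$, the single node is the target, and its label is $\pm1$ with equal probability.

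For $d\ge1$, let $B_d$ be twice the supremum of $\|Y\|_1$ on the support of $\mu_{d-1}$. Draw $J$ uniformly from $\{1,\dots,K\}$ and label the root $-J$. Draw the labels and the target of the $J$th subtree from $\mu_{d-1}$. Give all remaining nodes independent uniform labels on $[-B_d,B_d]$.

Consider a deterministic procedure that learns $k$ affine functions of $Y$ in each of $d$ adaptive rounds, and then assigns a sign to every leaf. We claim that
$$\mu_d(\text{the target's sign is wrong})\ge\tfrac12\bigl(2^{-k}/K\bigr)^d. \tag{12}$$

The case $d=0$ is clear. For $d\ge1$, the linear parts of the first-round questions form a matrix with $k$ rows and one column per node. Among the columns of nonroot nodes, choose a basis of their span with maximal volume. It has $k'\le k$ members. By Cramer's rule, every nonroot column is a combination of these with coefficients in $[-1,1]$.

Since $K>k$, some subtree of the root, say the $t$th, contains no basis node. Condition on $J=t$, which has probability $1/K$, and on the labels of all nonbasis nodes outside this subtree. Let $Y'\sim\mu_{d-1}$ be the labels in the subtree, and let $Z$ be the labels of the basis nodes.

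The first-round answers depend on $(Y',Z)$ only through $W:=Z+AY'$, where $A$ is a matrix with entries in $[-1,1]$. Hence $\|AY'\|_\infty\le B_d/2$. So, given $Y'$, the density of $W$ equals $(2B_d)^{-k'}$ throughout the cube $[-B_d/2,B_d/2]^{k'}$. Thus $W$ falls in this cube with probability $2^{-k'}$, and given any such value of $W$, the law of $Y'$ is still $\mu_{d-1}$.

For fixed $W$, the first-round answers are constant, and $Z=W-AY'$ is affine in $Y'$. The remaining rounds therefore form a $(d-1)$-round procedure for $Y'$. Induction proves (12).

*Step 2: Embedding in demand distributions.* Put $\eta_d:=n^{-1+2^{-(d+1)}}$, so that $\eta_{-1}=1$ and $n\eta_d^2=\eta_{d-1}$. Let $N:=K^r$. Identify the nodes of the depth-$r$ tree with words over $\{1,\dots,K\}$. Assign the leaves, in lexicographic order, to the intervals $[(l-1)/N,l/N)$, $l=1,\dots,N$.

Let $P_Y$ be the measure of total mass one on $\{0,1/N,\dots,1\}$ whose c.d.f. on the interval of leaf $(i_1,\dots,i_r)$ equals
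$$\tau+\sum_{d=1}^ri_d\,\eta_{d-1}+\sum_{d=0}^r\eta_d\,Y_{(i_1,\dots,i_d)}. \tag{13}$$
Let $P_0$ correspond to $Y=0$, and write $\pi_x:=P_0\{x\}$.

The labels are bounded on the support of $\mu_r$. Consider the atom between two consecutive leaves that first differ in position $d$. Under both $P_Y$ and $P_0$, it has mass $\eta_{d-1}+O(\eta_d)$. The atoms at 0 and 1 have masses $\tau+O(\eta_0)$ and $1-\tau+O(\eta_0)$. So for large $n$, all masses are positive, $n\pi_x\ge1$, and the ratios $\rho_x:=P_Y\{x\}/\pi_x-1$ satisfy
$$|\rho_x|\le C/\sqrt{n\pi_x}\le1/2,\qquad\sum_x\pi_x\rho_x=0.$$

On the path to the target, each label is minus the next letter. Hence the terms of (13) cancel on the target's interval, leaving $\tau+\eta_rY_{\rm target}$, where $Y_{\rm target}=\pm1$.

Given an order $q$, assign the sign $+1$ to a leaf if $q$ is at most the midpoint of its interval, and $-1$ otherwise. By (1), a wrong sign at the target implies regret at least $\eta_r/(2N)$.

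*Step 3: The data change probabilities only by a constant factor.* Let $n_x$ be the number of observations equal to $x$. By Markov's inequality, the event
$$\mathcal E:=\Bigl\{\sum_x\frac{(n_x-n\pi_x)^2}{n\pi_x}\le2N\Bigr\}$$
has probability at least $1/2$ under $P_0$. On $\mathcal E$, uniformly in $Y$,
$$\log\frac{dP_Y^n}{dP_0^n}\ge\sum_xn_x(\rho_x-\rho_x^2)=\sum_x(n_x-n\pi_x)\rho_x-\sum_xn_x\rho_x^2\ge-C.$$

Now fix the data and the DM's random choices. Every answer $P_Y\varphi$ is affine in $Y$, so the DM is a deterministic procedure to which (12) applies. Average over $Y\sim\mu_r$, and change the law of the data from $P_Y^n$ to $P_0^n$ on $\mathcal E$. The expected regret is then at least
$$\frac{e^{-C}}2\cdot\frac12\Bigl(\frac{2^{-k}}K\Bigr)^r\cdot\frac{\eta_r}{2N}.$$
The worst-case regret is at least this average, and $\eta_r=n^{-1+2^{-(r+1)}}$. ∎
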